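# The sum of root-leaf distance interdiction problem by upgrading edges on general networks: tight asymptotic approximation ratios under the Unique Games Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of lengthening at most $N$ edges of a network so as to maximize the sum of the distances from a root to $r$ given nodes. On trees it is solvable in linear time. We study general directed and undirected networks, where traffic can avoid the upgraded edges.

Suppose that an upgrade multiplies a length by at most $\rho$ and adds at most $\Delta$ to it. We give a polynomial time algorithm that respects the budget and attains at least $\frac{\ln\rho}{\rho-1}\mathrm{OPT}-r\Delta$. Under the Unique Games Conjecture, any larger coefficient is NP-hard to attain. This holds for every fixed rational $\rho>1$, even for one source-sink pair in an undirected network where $\Delta$ is an arbitrarily small fraction of the target distance.

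Under the same conjecture we determine the best coefficient for every constant enlargement of the budget, and for integer lengths with bounded increments. Under the Small Set Expansion Hypothesis, an additive term of order $r\Delta$ is necessary on directed networks.

**Keywords:** Network interdiction · Upgrading edges · Shortest path · Approximation algorithm · Unique Games

**Mathematics Subject Classification:** 90C27 · 90C35 · 68Q17

## 1 Introduction

An accident or an attack seldom closes a road altogether. More often it slows the traffic by a limited amount. In the corresponding interdiction problem, a leader chooses a few roads to slow down, and a follower then sends supplies from a depot to its customers along the shortest routes. On a tree the follower has no choice of route, so the effects of different roads add up. On a general network a single detour can cancel many upgrades. The problem can be formulated as follows.

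Let $G=(V,E)$ be a directed or undirected network with $m$ edges, parallel edges being allowed. Every node is reachable from the root $s$. Let $Y\subseteq V$ be a set of $r\ge1$ destinations, which we call *leaves* as in the tree case. An edge $e$ has a length $w(e)\ge0$, an upper bound $u(e)\ge w(e)$, a unit cost $c(e)>0$ and a size $b(e)>0$. All data are rational. The sum of root-leaf distance (SRD) interdiction problem is

$$
\textbf{(SDIPC)}\qquad
\begin{aligned}
\max_{\tilde w}\quad&\sum_{t\in Y}\operatorname{dist}_{\tilde w}(s,t)\\
\text{s.t.}\quad&\max_{e\in E}c(e)\,(\tilde w(e)-w(e))\le K,\\
&\sum_{e:\ \tilde w(e)\ne w(e)}b(e)\le N,\\
&w(e)\le\tilde w(e)\le u(e),\quad e\in E.
\end{aligned}
$$

For $b\equiv1$ the second constraint is the cardinality constraint. Our algorithms allow any $b$, and our hardness results use $b\equiv1$. The case $r=1$ is shortest path interdiction.

An edge that is upgraded at all may as well be raised to $\min\{u(e),w(e)+K/c(e)\}$, so we replace $u(e)$ by this value. A solution is then a set $X\subseteq E$ with $b(X)\le N$. Let $w_X$ equal $u$ on $X$ and $w$ elsewhere, and let $d_X(v)$ be the distance from $s$ to $v$ under $w_X$. Put

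$$
D(X):=\sum_{t\in Y}d_X(t),\qquad \mathrm{OPT}:=\max_{b(X)\le N}D(X),\qquad \Delta:=\max_{e\in E}\,(u(e)-w(e)).
$$

An instance is *$\rho$-bounded* if $u(e)\le\rho\,w(e)$ for all $e$. On such an instance, upgrading nothing already attains $\mathrm{OPT}/\rho$.

Fulkerson and Harding (1977) [1] solved the continuous source-sink problem, in which a partial upgrade uses a proportional part of the budget. Israeli and Wood (2002) [2] studied the discrete problem by integer programming. For trees, Zhang et al. (2021, 2022) [3,4] considered the shortest root-leaf path and the SRD. Li et al. (2023) [5] solved (SDIPC) with $b\equiv1$ on trees in linear time, and proposed source-sink interdiction on general graphs for further research.

The known lower bounds concern the deletion of edges. Khachiyan et al. (2008) [6] excluded factors below 2 for shortest path interdiction, and Bazgan et al. (2010) [7] proved hardness results for the sum of distances from a median. Lee (2017) [8] excluded every constant factor under Khot's Unique Games Conjecture (UGC) [9]. If a deletion is read as a large upgrade, his results give hardness factors of order $\rho^{1/3}$ on undirected networks and $\rho^{1/2}$ on directed networks, for large $\rho$.

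To our knowledge, the best possible ratio was not known for any $\rho>1$. We determine it up to a loss of one upgrade per leaf. Say that an algorithm has *asymptotic ratio* $\alpha$ if it attains $\alpha\,\mathrm{OPT}-O(r\Delta)$. The additive term is negligible when one upgrade is small compared with the average root-leaf distance. We also allow the budget to be enlarged by a factor $\beta\ge1$, where $\beta=1$ is the original problem.

**Theorem 1.** *Let $\rho>1$ and $\beta\ge1$ be rational, and put*

$$
\rho_\beta:=1+\frac{\rho-1}{\beta},\qquad \gamma:=\frac{\ln\rho_\beta}{\rho_\beta-1}.
$$

*(a) On $\rho$-bounded instances, a deterministic polynomial time algorithm finds $X$ with $b(X)\le\beta N$ and $D(X)\ge\gamma\,\mathrm{OPT}-r\Delta$.*

*(b) Assume the UGC, and let $0<\varepsilon<1-\gamma$. Given an undirected $\rho$-bounded instance with $r=1$ and $b\equiv1$, and a number $L\ge\Delta/\varepsilon$, it is NP-hard to distinguish $\mathrm{OPT}\ge L$ from the case that $D(X)\le(\gamma+\varepsilon)L$ whenever $|X|\le\beta N$.*

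Thus, assuming the UGC and $\mathrm P\ne\mathrm{NP}$, the best asymptotic ratio within the budget is $\ln\rho/(\rho-1)$. If lengths can at most be doubled, it is $\ln2$.

Theorem 1 bounds the relative increments. The unit $l_\infty$ norm bounds the absolute increments, and for integer data the answer is different.

**Theorem 2.** *Let $K$ be a positive integer and let $\beta\in[1,K]$ be rational. Consider instances with integer $w,u$ and $\Delta\le K$.*

*(a) A deterministic polynomial time algorithm finds $X$ with $b(X)\le\beta N$ and*

$$
D(X)-D(\emptyset)>\tfrac\beta K\,\big(\mathrm{OPT}-D(\emptyset)\big)-r.
$$

*(b) Assume the UGC, and let $0<\varepsilon<1-\beta/K$. Given an undirected instance with $r=1$, $b\equiv1$ and $D(\emptyset)=0$, and a number $L\ge1/\varepsilon$, it is NP-hard to distinguish $\mathrm{OPT}\ge L$ from the case that $D(X)\le(\beta/K+\varepsilon)L$ whenever $|X|\le\beta N$.*

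The additive term in Theorem 1(a) cannot be dropped under the Small Set Expansion Hypothesis (SSEH) of Raghavendra and Steurer [10]. Without it, no algorithm improves on the ratio of upgrading nothing.

**Theorem 3.** *Assume the SSEH. Let $\rho>1$ be rational and $0<\varepsilon<(\rho-1)/2$. On $\rho$-bounded directed acyclic instances with $b\equiv1$ and $\Delta=\rho-1$, it is NP-hard to distinguish $\mathrm{OPT}\ge(\rho-\varepsilon)r$ from $\mathrm{OPT}\le(1+\varepsilon)r$.*

Our reduction also applies to the length-bounded edge cut problem, which asks for the fewest edges meeting all $s$-$t$ paths with at most $l$ edges. It has an $O(l)$-approximation [11]. On undirected graphs Lee [8] proved hardness $\Omega(\sqrt l)$ under the UGC and asked whether a better algorithm exists. Corollary 2 raises his bound to $\Omega(l)$.

A proof of the UGC was announced in 2026 [12]. We keep the conjecture as an explicit hypothesis. Table 1 compares our results with earlier ones.

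**Table 1** Previous results and the results of this paper

| Network | Problem | Algorithm | Hardness | Ref. |
|---|---|---|---|---|
| Tree | (SDIPC), $b\equiv1$ | exact, linear time | | [5] |
| General | continuous upgrades, $r=1$ | exact | | [1] |
| General | deletion, $r=1$ | | every constant (UGC) | [8] |
| Undirected | length-bounded edge cut | factor $O(l)$ | $\Omega(\sqrt l)$ (UGC) | [8,11] |
| General | $\rho$-bounded, asymptotic ratio | $\frac{\ln\rho}{\rho-1}$ | matching (UGC) | Thm. 1 |
| General | integer, $\Delta\le K$, asymptotic ratio | $1/K$ | matching (UGC) | Thm. 2 |
| Directed | $\rho$-bounded, no additive term | $1/\rho$ | matching (SSEH) | Thm. 3 |
| Undirected | length-bounded edge cut | | $\Omega(l)$ (UGC) | Cor. 2 |

Section 2 gives the algorithms. Its main step interpolates between two nested solutions without exceeding the budget. Section 3 gives the lower bounds. The main difficulty there is that the violated constraints of a unique game cannot be repaired by deleting edges, since upgrades are bounded. Section 4 gives an example, and Section 5 lists open questions.

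## 2 Solve the problem (SDIPC) approximately on general networks

**Definition 1.** A function $\varphi:V\to\mathbb R$ is a *potential for $X$* if $\varphi(s)=0$ and $\varphi(v')-\varphi(v)\le w_X(e)$ whenever $e$ can be traversed from $v$ to $v'$.

The function $d_X$ is a potential for $X$. Summing along a shortest path shows that $d_X\ge\varphi$ for every potential $\varphi$ for $X$.

### 2.1 The continuous sub-problem

We first solve the relaxation of Fulkerson and Harding, with the SRD as its objective:

$$
\begin{aligned}
\max\quad&\sum_{t\in Y}\pi(t)\\
\text{s.t.}\quad&\pi(v')-\pi(v)\le w(e)+x_e\,(u(e)-w(e))\quad\text{if $e$ can be traversed from $v$ to $v'$},\\
&\pi(s)=0,\qquad\sum_{e}b(e)x_e\le N,\qquad0\le x_e\le1.
\end{aligned}
\tag{1}
$$

Let $(x,\pi)$ be an optimal solution and let $\mathrm{LP}\ge\mathrm{OPT}$ be its value. The sets $X_\theta:=\{e:x_e>\theta\}$, $0\le\theta\le1$, form a chain with at most $m+1$ members.

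**Lemma 1.** *If the instance is $\rho$-bounded and $\theta$ is uniform on $[0,1/\beta]$, then $\mathbb E\,b(X_\theta)\le\beta N$ and $\mathbb E\,D(X_\theta)\ge\gamma\,\mathrm{LP}$.*

*Proof.* An edge lies in $X_\theta$ with probability at most $\beta x_e$, which gives the first inequality.

The right-hand side of an edge constraint in (1) is at most $u(e)$. If $e\notin X_\theta$, it is also at most $(1+(\rho-1)\theta)\,w(e)$. Hence $\pi/(1+(\rho-1)\theta)$ is a potential for $X_\theta$, and

$$
\mathbb E\,D(X_\theta)\ge\mathrm{LP}\cdot\beta\int_0^{1/\beta}\frac{d\theta}{1+(\rho-1)\theta}=\gamma\,\mathrm{LP}.\qquad\square
$$

This standard threshold rounding meets the budget only on average. As in the pseudo-approximation of Burch et al. [13], it leaves us with a cheap solution and an expensive one. We now combine them into a single solution.

### 2.2 An interpolation between two nested solutions

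Let $X^0\subseteq X^1\subseteq E$. Write

$$
d^0:=d_{X^0},\qquad d^1:=d_{X^1},\qquad g:=d^1-d^0\ge0,\qquad Z:=X^1\setminus X^0.
$$

The *key* of an edge $e\in Z$ with ends $v,v'$ is $\kappa(e):=\max\{g(v),g(v')\}$. We write $|S|$ for the total length of a finite union $S$ of intervals.

**Lemma 2.** *Let $S\subseteq[0,\infty)$ be a finite union of intervals. Suppose that $W\subseteq Z$ contains every $e\in Z$ for which $[\kappa(e)-\Delta,\kappa(e)]$ meets $S$. Then, for all $v\in V$,*

$$
d_{X^0\cup W}(v)\ge d^0(v)+\big|S\cap[0,g(v)]\big|.
$$

*Proof.* Let $\varphi(v)$ be the right-hand side and let $X:=X^0\cup W$. We show that $\varphi$ is a potential for $X$. Clearly $\varphi(s)=0$. Let $e$ be traversed from $v$ to $v'$.

**(1)** If $g(v')\le g(v)$, then $\varphi(v')-\varphi(v)\le d^0(v')-d^0(v)\le w_{X^0}(e)\le w_X(e)$.

**(2)** If $g(v')>g(v)$, put $J:=[g(v),g(v')]$. Then

$$
\varphi(v')-\varphi(v)=d^0(v')-d^0(v)+|J\cap S|=d^1(v')-d^1(v)-|J\setminus S|.
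\tag{2}
$$

This is at most $w_{X^1}(e)$, which equals $w_X(e)$ unless $e\in Z\setminus W$. So let $e\in Z\setminus W$. Then $S$ misses $[g(v')-\Delta,g(v')]$.

If $|J|\le\Delta$, then $J\cap S=\emptyset$, and the middle expression of (2) is at most $w(e)$. Otherwise $|J\setminus S|\ge\Delta$, and the last expression is at most $u(e)-\Delta\le w(e)$. $\square$

Fix $\lambda\in(0,1)$ and suppose $B:=b(Z)>0$. Sort $Z$ by non-decreasing key. In this order, lay the edges along $[0,B]$ as consecutive closed intervals $J_e$ of length $b(e)$.

For $z\in[0,B)$, let $I_z$ be the cyclic interval of length $\lambda B$ that starts at $z$, and let $y$ be its end. Thus $I_z=[z,y]$ with $y=z+\lambda B$ if this number is less than $B$. Otherwise $I_z=[z,B]\cup[0,y]$ with $y=z+\lambda B-B$. Define the *window*

$$
W_z:=\{e\in Z:J_e\subseteq I_z\}.
$$

There are $O(m)$ distinct windows. Cyclic intervals are used for related purposes in fair division [14] and in budgeted matching [15].

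**Theorem 4.** *Every window satisfies $b(X^0\cup W_z)\le(1-\lambda)b(X^0)+\lambda b(X^1)$. If $z$ is uniform on $[0,B)$, then every node $v$ satisfies*

$$
\mathbb E\,d_{X^0\cup W_z}(v)\ge(1-\lambda)d^0(v)+\lambda d^1(v)-\Delta.
$$

*Proof.* The first claim follows from $b(W_z)\le\lambda B$.

For $\theta\ge0$ let $p(\theta):=b(\{e\in Z:\kappa(e)<\theta\})$. This function is non-decreasing, starts at $0$ and eventually equals $B$. Define

$$
S_0:=\{\theta\ge0:p(\theta)\in I_z\},\qquad
\theta^*:=\sup\{\theta\ge0:p(\theta)\le y\},\qquad
S:=S_0\setminus[\theta^*-\Delta,\theta^*].
$$

Each point of $[0,B]$ lies in $I_z$ with probability $\lambda$. Therefore

$$
\mathbb E\,\big|S\cap[0,g(v)]\big|\ge\mathbb E\,\big|S_0\cap[0,g(v)]\big|-\Delta=\lambda g(v)-\Delta.
$$

It remains to check the hypothesis of Lemma 2. Let $\theta\in S$ and $e\in Z$ with $\theta\le\kappa(e)\le\theta+\Delta$. Then $J_e$ starts at or after the point $p(\theta)\in I_z$.

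**(1)** If $p(\theta)>y$, then $I_z$ contains $[p(\theta),B]$, so $e\in W_z$.

**(2)** If $p(\theta)\le y$, then $I_z$ contains $[p(\theta),y]$ and $\theta\le\theta^*$. Since $\theta\in S$, we get $\theta<\theta^*-\Delta$, and so $\kappa(e)<\theta^*$. Choose $\theta'$ strictly between $\kappa(e)$ and $\theta^*$. Then $J_e$ ends at or before $p(\theta')\le y$, so again $e\in W_z$. $\square$

### 2.3 An algorithm for $\rho$-bounded instances

Lemma 1 and Theorem 4 lead to the following algorithm, which does not need to know $\rho$.

> **Algorithm 1**
>
> **Require:** An instance of (SDIPC) and a number $\beta\ge1$.
>
> **Ensure:** A set $X$ with $b(X)\le\beta N$.
>
> 1. Solve (1). Compute $b(X_\theta)$ and $D(X_\theta)$ for all members of the chain.
> 2. Choose members $X^0\subseteq X^1$ and $\lambda\in[0,1]$ that maximize $(1-\lambda)D(X^0)+\lambda D(X^1)$ subject to $(1-\lambda)b(X^0)+\lambda b(X^1)\le\beta N$.
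> 3. If this mixture is concentrated on one set, return that set.
> 4. Otherwise compute the keys and all distinct windows.
> 5. Return a set $X^0\cup W_z$ with the largest SRD.

*Proof of Theorem 1(a).* Consider maximizing $\mathbb E\,D$ over the distributions on the chain with $\mathbb E\,b\le\beta N$. This linear program has two constraints besides non-negativity, so it has an optimum supported on at most two sets. By Lemma 1, the mixture in Line 2 therefore has value at least $\gamma\,\mathrm{LP}$.

Summing the inequality of Theorem 4 over the leaves shows that the returned set has $D(X)\ge\gamma\,\mathrm{LP}-r\Delta$. The same theorem gives $b(X)\le\beta N$. Besides solving (1), the algorithm uses $O(m)$ shortest path computations and $O(m^2)$ further operations. $\square$

### 2.4 An algorithm for integer instances

For integer data no interpolation is needed, and the usual rounding of a randomly shifted potential suffices.

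*Proof of Theorem 2(a).* Put $\psi:=(1-\beta/K)\,d_\emptyset+(\beta/K)\,\pi$. If $e$ is traversed from $v$ to $v'$, then

$$
\psi(v')-\psi(v)\le w(e)+\tfrac\beta K\,x_e\,(u(e)-w(e))\le\min\{u(e),\,w(e)+\beta x_e\}.
$$

Let $\theta$ be uniform on $[0,1)$ and put $\varphi:=\lfloor\psi+\theta\rfloor$. Let $X$ consist of the edges along which $\varphi$ increases by more than $w(e)$. As $u$ is integral, $\varphi$ is a potential for $X$. Hence

$$
D(X)>\sum_{t\in Y}\psi(t)-r=D(\emptyset)+\tfrac\beta K\big(\mathrm{LP}-D(\emptyset)\big)-r.
$$

An edge can enter $X$ only through a direction with $\psi(v')-\psi(v)>w(e)$, and there is at most one such direction. For that direction, $\varphi(v')-\varphi(v)-w(e)$ is a non-negative integer with mean at most $\beta x_e$. Thus $\mathbb E\,b(X)\le\beta N$.

As $\theta$ varies, at most $|V|+1$ sets $X$ occur. We return one with the least $b(X)$. $\square$

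## 3 Hardness of the problem (SDIPC) on general networks

We turn a small network with a large integrality gap into a hard instance. This strategy follows Kumar et al. [16], Svensson [17] and Lee [8].

In those reductions, the elements belonging to the few violated constraints of the unique game are simply put into the solution. Here that does not suffice. A violated constraint creates a shortcut, and a bounded upgrade cannot remove it.

We therefore first make the degrees independent of the completeness error. The violated constraints then have small neighbourhoods of large radius. On these neighbourhoods we pass gradually to a potential that no shortcut affects.

### 3.1 A colouring problem of bounded degree

A *unique game* consists of a biregular bipartite graph with sides $P,P'$, a label set $\{1,\dots,\Lambda\}$, and a permutation $\pi_e$ of the labels for each edge $e$. A labelling $\mathrm{lab}$ satisfies $e=pp'$ if $\pi_e(\mathrm{lab}(p))=\mathrm{lab}(p')$. The *value* of the game is the largest fraction of edges satisfied by one labelling.

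We use the UGC in its customary biregular form (see, e.g., [18, Conjecture 4.10]). For every small $\zeta>0$ there is a $\Lambda$ for which it is NP-hard to distinguish value at least $1-\zeta$ from value at most $\zeta$.

Call a matrix $M$ on a finite set $\Sigma$ *mixing* if it is rational, symmetric, stochastic and irreducible, and has a positive diagonal. All its eigenvalues except one then have modulus less than 1.

For $f:\Sigma^\Lambda\to[0,1]$, let $\mathrm{Inf}_i^{\le k}(f)$ be the degree-$k$ influence of coordinate $i$ under the uniform measure. We use three standard facts: it lies in $[0,1]$, it is convex in $f$, and its sum over $i$ is at most $k$. The following is a consequence of a theorem of Dinur, Mossel and Regev.

**Lemma 3** ([19, Theorem 3.1]). *For every mixing $M$ and $\mu>0$ there are $\alpha,\tau>0$ and $k$, independent of $\Lambda$, with the following property. If $f,f':\Sigma^\Lambda\to[0,1]$ have means at least $\mu$, and $\mathrm{Inf}_i^{\le k}(f')<\tau$ for all $i$, then $\langle f,M^{\otimes\Lambda}f'\rangle\ge\alpha$.*

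In the next lemma it is essential that the degree $q$ does not depend on $\xi$. Loops and parallel arcs are allowed.

**Lemma 4.** *Assume the UGC. Let $M$ be a mixing matrix on $\Sigma$, let $\sigma_1,\dots,\sigma_h$ be permutations of $\Sigma$, and let $\eta\in(0,1)$. There is an integer $q$ such that the following is NP-hard for every $\xi>0$. Given digraphs $H_1,\dots,H_h$ on a common set $U$ of $n$ nodes, with all in-degrees and out-degrees equal to $q$, distinguish between:*

- *YES: There is a colouring $\chi:U\to\Sigma$ with colour classes of equal size such that each $H_j$ has at most $\xi n$ bad arcs. An arc $(v,v')$ of $H_j$ is bad if $M(\sigma_j\chi(v),\chi(v'))=0$.*
- *NO: Every set of at least $\eta n$ nodes contains an arc of each $H_j$.*

*Proof.* Take $\alpha,\tau,k$ from Lemma 3 with $\mu=\eta/4$, and put $\alpha':=\alpha\eta/8$. We start from a unique game with $\zeta<\eta\tau^2/(32k)$.

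**(1) Digraphs of large degree.** This step is the standard long code reduction, as in [19,20]. Let $U_0:=P'\times\Sigma^\Lambda$. For $x\in\Sigma^\Lambda$ and an edge $e$ of the game, define $x^e$ by $(x^e)_{\pi_e(i)}=x_i$.

A random arc of $H_j^0$ is generated as follows. Choose $p\in P$ uniformly, two independent uniform edges $e_1=pp_1'$ and $e_2=pp_2'$, and a uniform $x\in\Sigma^\Lambda$. Draw each $x_i'$ independently from row $\sigma_j(x_i)$ of $M$. The arc goes from $(p_1',x^{e_1})$ to $(p_2',(x')^{e_2})$.

Both ends are uniform on $U_0$. After clearing denominators, all the $H_j^0$ are regular digraphs of a common, polynomially bounded degree $q_0$.

**(1.1)** Suppose that a labelling satisfies a $1-\zeta$ fraction of the game. Put $\chi(p',x):=x_{\mathrm{lab}(p')}$. The colour classes have equal size. If $e_1$ and $e_2$ are satisfied, the ends of the arc have colours $x_{\mathrm{lab}(p)}$ and $x'_{\mathrm{lab}(p)}$, so the arc is not bad. Hence at most a $2\zeta$ fraction of the arcs are bad.

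**(1.2)** Suppose that the value is at most $\zeta$. We claim that every $A_0\subseteq U_0$ of density at least $\eta/2$ contains at least an $\alpha'$ fraction of the arcs of $H_j^0$.

Let $f_{p'}(x)$ be the indicator of $(p',x)\in A_0$, and put $f_p(x):=\mathbb E_{e=pp'}f_{p'}(x^e)$. With $\sigma_j$ acting on each coordinate, the fraction in question is

$$
\mathbb E_p\,\langle f_p\circ\sigma_j^{-1},\,M^{\otimes\Lambda}f_p\rangle.
$$

At least an $\eta/4$ fraction of the nodes $p$ have $\mathbb Ef_p\ge\eta/4$. By Lemma 3, it suffices to show that less than an $\eta/8$ fraction of the nodes $p$ have a coordinate $i$ with $\mathrm{Inf}_i^{\le k}(f_p)\ge\tau$.

Suppose otherwise, and label each such $p$ by such an $i$. By convexity, at least a $\tau/2$ fraction of its edges $e=pp'$ satisfy $\mathrm{Inf}_{\pi_e(i)}^{\le k}(f_{p'})\ge\tau/2$. Each $f_{p'}$ has at most $2k/\tau$ coordinates of influence at least $\tau/2$. Label $p'$ by a random one of them, if there is any, and choose all other labels arbitrarily. The expected satisfied fraction is at least $\eta\tau^2/(32k)>\zeta$, a contradiction.

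**(2) Reducing the degree.** We use the zig-zag construction [21]. Let $U:=U_0\times\{1,\dots,q_0\}$, and call the nodes with the same first component a *block*. At every node of $H_j^0$, number the outgoing arcs and the incoming arcs separately. Define a bijection $\phi_j$ of $U$ by $\phi_j(v,i):=(v',i')$ if the $i$-th arc out of $v$ is the $i'$-th arc into $v'$.

On each block place a $q_1$-regular undirected graph whose non-trivial normalized eigenvalues have square less than $\eta\alpha'/4$. A power of an explicit expander [22] will do, after repeating all arcs if $q_0$ is too small. The degree $q_1$ depends only on $\eta$ and $\alpha'$. By the expander mixing lemma, if a set fills at least an $\eta/2$ fraction of a block, then less than an $\alpha'/2$ fraction of that block has no neighbour in the set.

Let $H_j$ have one arc for each walk consisting of an expander edge, the map $\phi_j$, and another expander edge. Its degree is $q:=q_1^2$, which is independent of $\zeta$. We may therefore also require $2\zeta q\le\xi$.

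**(2.1)** In the YES case, give each block the colour of its node in $U_0$. Every arc of $H_j^0$ produces exactly $q$ arcs with the same colours at their ends. So $H_j$ has at most $2\zeta qn\le\xi n$ bad arcs.

**(2.2)** In the NO case, let $A\subseteq U$ have density at least $\eta$. Call a block *heavy* if $A$ fills at least an $\eta/2$ fraction of it. At least an $\eta/2$ fraction of the blocks are heavy. By (1.2), there are at least $\alpha'n$ nodes $z$ such that both $z$ and $\phi_j(z)$ lie in heavy blocks.

Fewer than $\alpha'n/2$ nodes of heavy blocks have no expander neighbour in $A$. Since $\phi_j$ is a bijection, for some $z$ both $z$ and $\phi_j(z)$ have such a neighbour. This gives an arc of $H_j$ inside $A$. $\square$

### 3.2 From a small network to a hard instance

**Definition 2.** A *template* is a connected undirected network with a root $s$, one leaf $t$ and integer lengths, in which every edge is *flexible* ($w<u$) or *rigid* ($w=u\ge1$). Let $F$ be the set of flexible edges, and assume that both kinds occur.

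A *local solution of value $L>0$* consists of a finite set $\Omega$ and a function $y_a:\Omega\to[0,L]$ for each node $a$, with $y_s\equiv0$ and $y_t\equiv L$, subject to two conditions.

1. For each flexible edge $e=aa'$, we have $|y_a(\omega)-y_{a'}(\omega)|\le u(e)$ for all $\omega$.
2. For each rigid edge $e=aa'$, with its ends in a fixed order, there is a permutation $\sigma_e$ of $\Omega$ with $|y_a(\omega)-y_{a'}(\sigma_e\omega)|\le w(e)$ for all $\omega$.

Its *cost* is $\sum_{e=aa'\in F}\Pr\big[\,|y_a(\omega)-y_{a'}(\omega)|>w(e)\,\big]$, where $\omega$ is uniform on $\Omega$.

**Theorem 5.** *Assume the UGC. Suppose that a template has a local solution of value $L$ and cost at most $C$. Suppose also that $d_X(t)\le A+|X|$ for all $X\subseteq F$, where $A$ is an integer. Let $\varepsilon\in(0,1)$. Given an integer $n$ and an undirected network with one leaf $t$, all of whose pairs $(w(e),u(e))$ occur in the template, it is NP-hard to distinguish between:*

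- *YES: Some $X$ with $|X|\le(C+\varepsilon)n$ has $d_X(t)\ge(1-\varepsilon)L$.*
- *NO: Every $X$ has $d_X(t)\le A+|X|/n+\varepsilon$.*

*Proof.* **(1) Construction.** Let the template have $n_0$ nodes and $h$ rigid edges. Put

$$
A':=A+|F|+1,\qquad\nu:=2^{|F|}(A'+1)^{n_0},\qquad\eta:=\frac{\varepsilon}{\nu|F|},\qquad Q:=\lceil L/\varepsilon\rceil.
$$

Choose an integer $J\ge2Q|F|/\varepsilon$, and let $\Sigma:=\Omega\times\{0,\dots,J-1\}$. Join $(\omega,i)$ to $(\omega,i+1)$, and join all the elements $(\omega,0)$ to one another. Let $M$ have entry $1/(|\Omega|+2)$ for each joined pair, with the rest of each row on the diagonal. Then $M$ is mixing. Let each $\sigma_e$ act on the first component of $\Sigma$.

Lemma 4 gives a degree $q$. Only now do we choose $\xi>0$, so that

$$
2h\xi\,(2hq+1)^Q\le\frac{\varepsilon}{2|F|}.
\tag{3}
$$

Let $(H_e)$, indexed by the rigid edges, be an instance of Lemma 4 on a set $U$ of $n$ nodes. The new network has a node $(a,v)$ for every template node $a$ and every $v\in U$. Its edges inherit their lengths from the template:

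- a flexible edge $aa'$ gives an edge $(a,v)(a',v)$ for each $v\in U$;
- a rigid edge $e=aa'$ gives an edge $(a,v)(a',v')$ for each arc $(v,v')$ of $H_e$.

Finally, merge all nodes $(s,v)$ into the root and all nodes $(t,v)$ into the leaf. The network is connected, because the template is connected and the $H_e$ are regular.

**(2) The NO case.** Fix $X$, and let $X_v\subseteq F$ consist of the edges whose $v$-th copy lies in $X$. Put $\varphi_v(a):=\min\{d_X((a,v)),A'\}$. The pair $(X_v,\varphi_v)$ is the *type* of $v$. Distances are integers, so there are at most $\nu$ types. Call $v$ *common* if at least $\eta n$ nodes have its type. At least $(1-\varepsilon/|F|)n$ nodes are common.

We claim that if $v$ is common, then $\varphi_v$ is a potential for $X_v$ in the template. The inequalities for a flexible edge follow from its $v$-th copy. For a rigid edge $e=aa'$, some arc $(v_1,v_2)$ of $H_e$ has both ends of the same type as $v$. Hence

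$$
|\varphi_v(a)-\varphi_v(a')|=|\varphi_{v_1}(a)-\varphi_{v_2}(a')|\le w(e).
$$

It follows that $\min\{d_X(t),A'\}\le A+|X_v|<A'$. So $d_X(t)-A\le|X_v|\le|F|$ for every common $v$. If $d_X(t)\le A$ there is nothing to prove. Otherwise, summing over the common nodes gives

$$
|X|/n\ge(1-\varepsilon/|F|)\,(d_X(t)-A)\ge d_X(t)-A-\varepsilon.
$$

**(3) The YES case.** Write $\chi(v)=(\omega(v),i(v))$. Let $U_{\rm bad}$ be the set of ends of bad arcs, so $|U_{\rm bad}|\le2h\xi n$. Measure distances in $U$ by the number of steps in the undirected union of the $H_e$, which has maximum degree at most $2hq$. Define

$$
\lambda(v):=\frac1Q\min\{Q,\ i(v),\ \operatorname{dist}(v,U_{\rm bad})\}.
$$

Every arc $(v,v')$ of $H_e$ satisfies

$$
|\lambda(v)-\lambda(v')|\le\frac1Q,\qquad\text{and}\qquad\omega(v')=\sigma_e\omega(v)\ \text{ or }\ \lambda(v)=\lambda(v')=0.
\tag{4}
$$

Indeed, $\lambda$ vanishes at both ends of a bad arc. For any other arc we have $|i(v)-i(v')|\le1$, and $\omega(v')=\sigma_e\omega(v)$ unless $i(v)=i(v')=0$.

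Let $\bar y_a$ be the mean of $y_a$. Averaging the conditions of Definition 2 gives $|\bar y_a-\bar y_{a'}|\le u(e)$ for every edge $e=aa'$, rigid or flexible. Put

$$
\varphi(a,v):=(1-\lambda(v))\,\bar y_a+\lambda(v)\,y_a(\omega(v)).
$$

This equals $0$ at the root and $L$ at the leaf. Along a copy of a flexible edge $e$, it changes by at most $u(e)$. Along a copy of a rigid edge $e=aa'$, (4) gives

$$
\begin{aligned}
|\varphi(a,v)-\varphi(a',v')|
&\le(1-\lambda(v))\,|\bar y_a-\bar y_{a'}|+\lambda(v)\,|y_a(\omega(v))-y_{a'}(\omega(v'))|+L/Q\\
&\le w(e)+\varepsilon\le(1+\varepsilon)\,w(e).
\end{aligned}
$$

Let $X$ consist of the flexible copies along which $\varphi$ changes by more than $w(e)$. Then $\varphi/(1+\varepsilon)$ is a potential for $X$, so $d_X(t)\ge(1-\varepsilon)L$.

The colour classes have equal size. Hence the nodes $v$ with $\lambda(v)=1$ contribute at most $Cn$ edges to $X$. By (3) and the choice of $J$, the number of other nodes is at most

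$$
Qn/J+|U_{\rm bad}|\,(2hq+1)^Q\le\varepsilon n/|F|.
$$

They contribute at most $\varepsilon n$ edges. $\square$

### 3.3 The lower bound for $\rho$-bounded instances

*Proof of Theorem 1(b).* **(1) The template.** Let $\ell$ and $T$ be large integers, and put $j_0:=\lceil\ell/\rho_\beta\rceil$. For $j_0\le j<\ell$, put $u_j:=\lfloor\rho j\rfloor$. Since $\rho\ge\rho_\beta$, we have $u_j\ge\ell>j$.

Take nodes $s=a_0,a_1,\dots,a_T=t$. Stage $i$ joins $a_{i-1}$ to $a_i$ by a rigid edge of length $\ell$. For each $j$, it also joins them by a two-edge path through a new node $a_{i,j}$. The first edge of this path is flexible with $(w,u)=(j,u_j)$, and the second is rigid of length 1. This template is $\rho$-bounded.

If $k$ flexible edges of a stage are upgraded, the stage can be crossed at length at most $j_0+k+1$. Indeed, if $k<\ell-j_0$, then one of the flexible edges of length $j_0,\dots,j_0+k$ is not upgraded. If $k=\ell-j_0$, we use the rigid edge of length $\ell$. So we may take $A:=T(j_0+1)$.

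**(2) The local solution.** Let $R$ be a positive common multiple of the numbers $u_j-j$, and put $\Omega:=\{0,\dots,R-1\}$. Split $\Omega$ into runs of $u_j-j$ consecutive integers, and let $\sigma_j$ rotate each run backwards by $\ell-j$ places. Since $\ell-j\le u_j-j$,

$$
\ell+\sigma_j(\omega)-\omega\in\{j,u_j\},
\tag{5}
$$

and the value $u_j$ occurs for a fraction $(\ell-j)/(u_j-j)$ of all $\omega$.

Assign to $a_i$ the function $i\ell+\omega-R$, and to $a_{i,j}$ the function $i\ell+\sigma_j(\omega)-R$. Condition 1 of Definition 2 follows from (5). Condition 2 holds with the identity on $a_{i-1}a_i$ and with $\sigma_j$ on $a_{i,j}a_i$.

Truncate all these functions to $[0,L_0]$, where $L_0:=T\ell-R$. This increases no difference, and it makes the functions at $s$ and $t$ constantly $0$ and $L_0$. We obtain a local solution of value $L_0$ and cost at most $TC_\ell$, where

$$
C_\ell:=\sum_{j=j_0}^{\ell-1}\frac{\ell-j}{u_j-j}.
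$$

**(3) The gap.** As $\ell\to\infty$,

$$
\frac{j_0+1+\beta C_\ell}{\ell}\longrightarrow\frac1{\rho_\beta}+\frac{\beta}{\rho-1}\int_{1/\rho_\beta}^1\frac{1-x}{x}\,dx
=\frac1{\rho_\beta}+\frac{\ln\rho_\beta-1+1/\rho_\beta}{\rho_\beta-1}=\gamma.
$$

Fix $\ell$ so that the left-hand side is less than $\gamma+\varepsilon/2$. This also fixes $R$. Apply Theorem 5 with a small $\varepsilon'$, and set

$$
N:=\lfloor(TC_\ell+\varepsilon')n\rfloor,\qquad L:=(1-\varepsilon')(T\ell-R).
$$

In the YES case, $\mathrm{OPT}\ge L$. In the NO case, every $X$ with $|X|\le\beta N$ has

$$
D(X)\le(\gamma+\varepsilon/2)\,T\ell+(1+\beta)\varepsilon'.
$$

For $T$ large and $\varepsilon'$ small, this is at most $(\gamma+\varepsilon)L$, and also $\Delta\le\rho\ell\le\varepsilon L$. $\square$

**Remark.** Suppose that the leader may randomize and must meet the budget only in expectation. Then Lemma 1 gives the ratio $\gamma$ with no additive term. The NO bound of Theorem 5 is affine in $|X|$, so under the UGC this ratio is also optimal.

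### 3.4 The lower bound for integer instances

The next template is a form of the known gap instances for length-bounded cuts [11,23], on which Lee's test [8] is also based.

*Proof of Theorem 2(b).* Take nodes $s=a_0,\dots,a_T=t$. Join consecutive nodes by a rigid edge of length 1 and by a flexible edge with $(w,u)=(0,K)$. Then $d_X(t)=|X|$ for $X\subseteq F$, so we may take $A:=0$.

Let $\Omega:=\mathbb Z_K$, and let $z_i(\omega)$ be the integer in $[i-K+1,i]$ that is congruent to $\omega$. Then

$$
z_i(\omega+1)=z_{i-1}(\omega)+1,\qquad
z_i(\omega)-z_{i-1}(\omega)=\begin{cases}K,&\omega\equiv i,\\0,&\text{otherwise.}\end{cases}
$$

Truncating $z_i$ to $[0,T-K+1]$ gives a local solution $y_{a_i}$ of value $T-K+1$ and cost at most $T/K$.

Apply Theorem 5 with $\varepsilon'$, and set $N:=\lfloor(T/K+\varepsilon')n\rfloor$ and $L:=(1-\varepsilon')(T-K+1)$. The flexible edges form $s$-$t$ paths of length 0, so $D(\emptyset)=0$.

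In the YES case, $\mathrm{OPT}\ge L$. In the NO case, $|X|\le\beta N$ implies $D(X)\le\beta T/K+(1+\beta)\varepsilon'$. Taking $T$ large and $\varepsilon'$ small completes the proof. $\square$

**Corollary 1.** *For integer instances with one leaf and $\Delta\le K$, the least number of upgrades that achieves a given distance can be approximated within the factor $K$ in polynomial time. For $K\ge2$, every smaller constant factor is NP-hard under the UGC.*

*Proof.* Apply Theorem 2(a) with $\beta=K$ for each $N=0,\dots,m$. Distances are integers, so $D(X)>\mathrm{OPT}-1$ implies $D(X)\ge\mathrm{OPT}$. Return the smallest of these sets that achieves the given distance. The hardness follows from Theorem 2(b), which applies to every rational $\beta\in[1,K)$. $\square$

**Corollary 2.** *Assume the UGC, and let $l\ge6$ be a fixed multiple of 3. On simple unweighted undirected graphs, it is NP-hard to approximate within the factor $l/6$ the least number of edges that meet all $s$-$t$ paths with at most $l$ edges.*

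*Proof.* Let $K:=l/3$ and $T:=2K$. In the preceding template, give the rigid edges length 2 and the flexible edges $(w,u)=(1,l+1)$. We may take $A:=2K$. The functions $y_{a_i}+i$ form a local solution of value $l+1$ and cost at most 2.

Apply Theorem 5 with $\varepsilon:=1/(4K+1)$. A set $X$ of flexible edges meets all $s$-$t$ paths of original length at most $l$ exactly when $d_X(t)\ge l+1$. In the YES case, $(2+\varepsilon)n$ edges suffice, since distances are integers and $(1-\varepsilon)(l+1)>l$. In the NO case, at least $(K+1-\varepsilon)n$ edges are needed.

Now replace each rigid edge by $2Kn+1$ internally disjoint two-edge paths. The resulting graph is simple and has unit lengths. Deleting at most $2Kn$ edges leaves one path of each family intact, so both bounds remain valid. Their ratio exceeds $K/2=l/6$. $\square$

### 3.5 The necessity of the additive term

We use the following result of Manurangsi.

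**Lemma 5** ([24, Lemma 9]). *Assume the SSEH. For every small $\delta>0$, given a bipartite graph with sides $P,P'$ of size $n$, it is NP-hard to distinguish whether it contains $K_{(1/2-\delta)n,(1/2-\delta)n}$ or contains no $K_{\delta n,\delta n}$.*

*Proof of Theorem 3.* Choose $k\ge2$ with $\rho(2/3)^k\le\varepsilon$, and put $\delta:=3^{-k}/k$. The network has the nodes $\{s\}\cup P^k\cup(P')^k$, with leaves $Y:=(P')^k$. It has three kinds of arcs:

- an arc from $s$ to each $x\in P^k$, with $(w,u)=(1,\rho)$;
- an arc from $s$ to each leaf, with $w=u=\rho$;
- an arc from $x\in P^k$ to $y\in Y$, with $w=u=0$, whenever $x_i$ and $y_i$ are non-adjacent for all $i$.

Put $N:=n^k-\lceil(n/3)^k\rceil$. For a solution, let $S\subseteq P^k$ be the set of nodes whose arc from $s$ is not upgraded. A leaf is at distance 1 if it has an arc from $S$, and at distance $\rho$ otherwise.

**(1)** Suppose there is a complete bipartite subgraph with sides $B\subseteq P$ and $B'\subseteq P'$ of size at least $n/3$. We can take $S=B^k$. Every leaf with an arc from $S$ lies in $(P'\setminus B')^k$. Hence $\mathrm{OPT}\ge\rho\,(1-(2/3)^k)\,r\ge(\rho-\varepsilon)r$.

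**(2)** Suppose there is no $K_{\delta n,\delta n}$. We claim that any two subsets of $P^i$ and $(P')^i$ of density at least $i\delta$ contain a pair that is non-adjacent in every coordinate.

For $i=1$ this is the assumption. For $i>1$, in each of the two sets at least a $\delta$ fraction of the first coordinates have a slice of density at least $(i-1)\delta$. Choose a non-adjacent pair of such first coordinates, and apply induction to their slices. This proves the claim.

In any feasible solution, $S$ has density at least $3^{-k}=k\delta$. By the claim, the leaves with no arc from $S$ have density less than $3^{-k}$. Hence $\mathrm{OPT}\le(1+\rho\,3^{-k})\,r\le(1+\varepsilon)r$. $\square$

In particular, under the SSEH it is NP-hard to attain $\gamma\,\mathrm{OPT}-a\,r\Delta$ with $\beta=1$ for any $a<(\gamma\rho-1)/(\rho-1)$. This bound is positive because $\rho\ln\rho>\rho-1$.

## 4 An example to show the process of Algorithm 1

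Let $s=a_0,a_1,\dots,a_{10}$ be the nodes, and let all nodes except $s$ be leaves. Join consecutive nodes by three parallel edges with $(w,u)=(3,6),(4,8),(5,10)$. Let $b\equiv1$, $N=17$ and $\beta=1$.

(1) The relaxation gives the three edges of every stage the values $x=1,\frac12,\frac15$. Each stage reaches its largest possible length 6, and $\mathrm{LP}=330$.

(2) The members of the chain have $0,10,20,30$ edges and SRD $165,220,275,330$. One optimal mixture takes the second and third members with $\lambda=0.7$. Its value is $258.5$.

(3) Here $g(a_i)=i$, so the edge of length 4 in stage $i$ has key $i$. The best window consists of these edges in stages $1,\dots,7$. The algorithm returns 17 edges with SRD $220+49=269$.

For comparison, the best $k\le3$ upgrades in stage $i$ add $k(11-i)$ to the SRD. Hence $\mathrm{OPT}=165+130=295$.

## 5 Conclusion and further research

We considered SRD interdiction by upgrading edges on general networks, which includes source-sink interdiction. Assuming the UGC and $\mathrm P\ne\mathrm{NP}$, the best asymptotic ratio is $\ln\rho/(\rho-1)$ when upgrades multiply lengths by at most $\rho$, and $1/K$ for integer data with increments at most $K$. In both cases we also determined the effect of enlarging the budget, and the optimal ratios are attained by rounding the continuous relaxation.

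Some questions remain open. Theorem 3 uses directed networks with many leaves. For a single leaf, or for undirected networks, our results place the best ratio without an additive term only between $1/\rho$ and $\ln\rho/(\rho-1)$. It would also be interesting to determine the corresponding ratios for maximum flow and minimum spanning tree interdiction with bounded modifications.
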